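\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\trace}{\mathop{\rm tr}\nolimits}
\newcommand{\risk}{{\rm risk}_{x;y}}
\newcommand{\riskhat}{\widehat{\rm risk}_{x;y}}
\newcommand{\mle}{\hat\theta_y}
\newcommand{\opt}{\bar\theta_y}

\title{A short proof of unbiasedness of an information criterion\\
for missing data via a single sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shimodaira and Maeda that their information criterion
estimates the expected complete-data Kullback-Leibler divergence with bias $O(n^{-3/2})$. The
original derivation passes through the asymptotic normality of the maximum likelihood estimator and
an expansion of its second moments. Ours uses no limit theorem of probability. For every sample, the
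fitted log-likelihood and the complete-data loss are quadratic forms in the score, up to an error
bounded by one finite-dimensional sample mean. The quadratic forms have exactly the two penalty terms
as their expectations. We also make explicit the smoothness and integrability on which the original
derivation relies. Examples show that the theorem is false without them, and that our moment
exponent $5/2$ cannot be lowered.
\end{abstract}

\section{Introduction} \label{sec:intro}

In a latent variable model, the object of interest is often the law of a vector $x=(y,z)$ of which
only the part $y$ is recorded. Let $x_1,\ldots,x_n$ be independent with density $q_x=q_{z|y}q_y$, and
let $p_x(\theta)=p_{z|y}(\theta)p_y(\theta)$, $\theta\in\Theta\subset\mathbb{R}^d$, be a model that
need not contain $q_x$. The maximum likelihood estimator (MLE) $\mle$ is any measurable maximizer over
$\Theta$ of $\ell_y(\theta)=\sum_{t=1}^n\log p_y(y_t;\theta)$.

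The criteria of \citet{akaike} and \citet{takeuchi} assess $p_y(\mle)$ as an approximation of $q_y$.
\citet{shimodaira} and \citet{cavanaugh} proposed criteria that assess $p_x(\mle)$ as an approximation
of $q_x$. \citet{sm} corrected their penalty and arrived at
\[
 {\rm AIC}_{x;y}=-2\ell_y(\mle)+d+\trace\{I_x(\mle)I_y(\mle)^{-1}\},
\]
where $I_x$ and $I_y$ are the Fisher information matrices of the two models. Its justification is
their Theorem~1, which says that a version allowing misspecification of $p_y$ estimates the
complete-data risk with bias $O(n^{-3/2})$.

Their proof expands two functions in powers of the estimation error, and so it needs the second
moments of the MLE to high accuracy. These are read off from the asymptotic normality theorem of
\citet{white}, although convergence in law does not determine moments. We avoid the question by
expanding in the score, whose covariance is known exactly for each $n$. One deterministic inequality
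then covers localization of the MLE, both remainders, and the atypical samples. What is left of
probability is a moment bound for the average of independent real variables, proved in a few lines.

A point about hypotheses has to be made at the outset. The printed theorem lists only White's
conditions and correct specification of $p_{z|y}$. Under these alone it is false, because the original
proof also uses cubic Taylor remainders and takes their expectations. We state conditions (B1) and
(B2) for this purpose, and show that neither can be deleted. Both conclusions are then proved as
printed, with remainder $O(n^{-3/2})$, for the global MLE of a possibly misspecified model and without
any convexity.

Sections~\ref{sec:y} and~\ref{sec:x} set up the incomplete-data and complete-data divergences.
Section~\ref{sec:risk} states the deterministic inequality, and Section~\ref{sec:ic} states the
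theorem. Section~\ref{sec:earlier} compares the argument with earlier ones,
Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The
Appendix contains the proofs.

\section{Incomplete-data divergence} \label{sec:y}

Write $E$ for expectation under the true law, and $\hat E$ for the average over $y_1,\ldots,y_n$, that
is, expectation under the empirical distribution $\hat q_y$. The symbol $|\cdot|$ is the Euclidean or
operator norm, and $\nabla$ acts on $\theta$. The cross-entropy, entropy and divergence are
\[
 L_y(g;h)=-\int g\log h,\qquad L_y(g)=L_y(g;g),\qquad D_y(g;h)=L_y(g;h)-L_y(g).
\]
Let $\opt$ minimize $L_y(q_y;p_y(\theta))$. We translate the parameter so that $\opt=0$, and put
\begin{gather*}
 f(y;\theta)=\log p_y(y;0)-\log p_y(y;\theta),\\
 \hat F(\theta)=\hat E f(y;\theta)=L_y(\hat q_y;p_y(\theta))-L_y(\hat q_y;p_y(0)),\\
 G_y=E\{\nabla f(y;0)\nabla f(y;0)^T\},\qquad H_y=E\{\nabla^2 f(y;0)\}.
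\end{gather*}
Thus $\mle$ minimizes $\hat F$, and $\hat F(0)=0$. Of conditions (A1)--(A6) of \citet{white}, we need
only the following part.
\begin{itemize}
\item[(A)] $\Theta$ is compact and $0$ is an interior point. The function $f(y;\theta)$ is measurable
in $y$, continuous on $\Theta$, and twice continuously differentiable in a fixed neighborhood of $0$.
Both $L_y(q_y)$ and $L_y(q_y;p_y(0))$ are finite, $Ef(y;\theta)>0$ for $\theta\ne0$, and $H_y$ is
nonsingular.
\end{itemize}
For the remainders we use a domination condition of the kind introduced by \citet{cramer}.
\begin{itemize}
\item[(B1)] There is a function $m(y)$ with $E\,m^{5/2}<\infty$ that bounds
$\sup_{\theta\in\Theta}|f(y;\theta)|$, $|\nabla f(y;0)|$ and $|\nabla^2f(y;0)|$, and satisfies
$|\nabla^2f(y;\theta)-\nabla^2f(y;0)|\le m(y)|\theta|$ in a fixed neighborhood of $0$.
\end{itemize}
Differentiating $Ef(y;\theta)$ at its interior minimum, as (B1) permits, gives $E\nabla f(y;0)=0$. The
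rescaled score
\[
 u=-H_y^{-1}\nabla\hat F(0)
\]
is therefore an average of independent centered vectors, and $E(uu^T)=H_y^{-1}G_yH_y^{-1}/n$. So for
every fixed matrix $M$ and every $n$,
\begin{equation} \label{eq:exact}
 E(u^TMu)=\frac1n\trace(MH_y^{-1}G_yH_y^{-1}).
\end{equation}
Errors will be measured by $\rho(s)=\min(s^2,|s|^3)$.

\begin{lemm} \label{lem:mean}
Let $w_1,\ldots,w_n$ be independent and identically distributed real variables with mean zero,
variance $\sigma^2$ and $E|w_1|^{5/2}<\infty$. Then
\[
 E\,\rho\Bigl(\frac{w_1+\cdots+w_n}{n}\Bigr)\le 3\,(\sigma^3+E|w_1|^{5/2})\,n^{-3/2}.
\]
\end{lemm}

\section{Complete-data divergence} \label{sec:x}

Let $D_x(q_x;p_x(\theta))=E\log\{q_x/p_x(\theta)\}$ and $H_x=-E\{\nabla^2\log p_x(x;0)\}$. The
structural assumption of \citet{sm} is
\begin{equation} \label{eq:asm}
 q_{z|y}=p_{z|y}(\opt).
\end{equation}
White's conditions say nothing about how $p_{z|y}(\theta)$ depends on $\theta$. We assume the Taylor
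expansion that is used in Appendix~A.2 of \citet{sm}, with a remainder valid on all of $\Theta$.
\begin{itemize}
\item[(B2)] For some real number $\alpha$ and vector $\beta$, uniformly in $\theta\in\Theta$,
\[
 D_x(q_x;p_x(\theta))=\alpha+\beta^T\theta+\tfrac12\theta^TH_x\theta+O(|\theta|^3).
\]
\end{itemize}
This holds if the divergence is bounded on $\Theta$ and the first three derivatives of
$\log p_x(x;\theta)$ have an integrable bound near $0$. Both (B1) and (B2) hold, for instance, for
normal mixtures on a compact $\Theta$ with positive weights and variances, when $q_y$ has moments of
all orders. There the log-densities and their derivatives are bounded by polynomials in $|y|$.

Factoring $q_x$ and $p_x(\theta)$ shows that the excess loss is
\[
 K(\theta):=D_x(q_x;p_x(\theta))-D_y(q_y;p_y(0))
 =Ef(y;\theta)+E\log\frac{q_{z|y}}{p_{z|y}(\theta)}.
\]
The last two terms are nonnegative, by (A) and Jensen's inequality. Under (\ref{eq:asm}) both vanish
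at $\theta=0$. Hence the expansion of $K$ has no constant or linear term:
\begin{equation} \label{eq:K}
 K(\theta)=\tfrac12\theta^TH_x\theta+O(|\theta|^3),\qquad\theta\in\Theta.
\end{equation}

\section{Risk function and remainders} \label{sec:risk}

The quantity to be estimated is
\begin{equation} \label{eq:risk}
 \risk=E\{D_x(q_x;p_x(\mle))\}=D_y(q_y;p_y(0))+EK(\mle).
\end{equation}
If $\hat F$ were a quadratic on $\mathbb{R}^d$ with Hessian $H_y$, its minimizer would be $u$ and its
minimum would be $-\frac12u^TH_yu$. This suggests the remainders
\[
 R_y=\hat F(\mle)+\tfrac12u^TH_yu,\qquad R_x=K(\mle)-\tfrac12u^TH_xu.
\]
The next lemma bounds both by one sample mean, with no exceptional event.

\begin{lemm} \label{lem:path}
Assume (A), (B1), (B2) and (\ref{eq:asm}). There are a constant $C$ and finitely many real functions
$w^1(y),\ldots,w^k(y)$ with $Ew^j=0$ and $E|w^j|^{5/2}<\infty$ such that, for every $n$ and every
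sample,
\[
 |\mle|\le C\varepsilon,\qquad |R_y|+|R_x|\le C\rho(\varepsilon),
 \qquad\text{where }\varepsilon=\max_j|\hat Ew^j|.
\]
\end{lemm}

\section{Information criterion} \label{sec:ic}

The estimator of \citet{sm} is
\begin{equation} \label{eq:riskhat}
 \riskhat=L_y(\hat q_y;p_y(\mle))-L_y(q_y)+\frac{b}{2n},
\end{equation}
where $b=\trace(G_yH_y^{-1})+\trace(H_xH_y^{-1}G_yH_y^{-1})$. By (\ref{eq:exact}), its penalty
$b/(2n)$ is exactly the expectation of $\frac12u^TH_yu+\frac12u^TH_xu$. The two lemmas therefore give
both assertions of their Theorem~1.

\begin{theo} \label{thm:main}
Assume (A), (B1), (B2) and (\ref{eq:asm}). Then
\begin{equation} \label{eq:main1}
 L_y(q_y;p_y(\opt))=E\{L_y(\hat q_y;p_y(\mle))\}+\frac1{2n}\trace(G_yH_y^{-1})+O(n^{-3/2})
\end{equation}
and
\begin{equation} \label{eq:main2}
 E\{\riskhat\}=\risk+O(n^{-3/2}).
\end{equation}
\end{theo}

In applications $b$ is replaced by an estimate $\hat b$, which adds $(\hat b-b)/(2n)$ to
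(\ref{eq:riskhat}). Matrix estimates with error $O_p(n^{-1/2})$ thus change the criterion by
$O_p(n^{-3/2})$. The statement (\ref{eq:main2}) about expectations survives if and only if
$E\hat b=b+O(n^{-1/2})$. A bound in probability does not imply this, as one sees by adding $n$ to $b$
on an event of probability $1/n$.

The requirement is met by $\hat b=h(\mle)$ whenever $h$ is measurable and bounded on $\Theta$,
Lipschitz near $0$, and $h(0)=b$. Indeed, Lemma~\ref{lem:path} gives
$E|\mle|\le CE\varepsilon=O(n^{-1/2})$. In particular, suppose that $G_y=H_y=I_y(0)$ and
$H_x=I_x(0)$, as in a correctly specified regular model, and that $h=d+\trace(I_xI_y^{-1})$ is such a
function. Then
\[
 E({\rm AIC}_{x;y})=2n\{\risk+L_y(q_y)\}+O(n^{-1/2}).
\]

\section{Earlier derivations} \label{sec:earlier}

\citet{sm} follow the standard derivation of Takeuchi's criterion \citep{konishi}. Besides a
decomposition of the divergence and two Taylor expansions, their argument has four inputs:
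\begin{enumerate}
\item consistency and asymptotic normality of $\mle$, quoted from \citet{white};
\item an expansion of $E(\mle\mle^T)$ with an error rate;
\item a rate of convergence for the observed information at the random point $\mle$;
\item the passage from $O_p$ remainders to their expectations.
\end{enumerate}
The last three are not proved there and do not follow from the first. The extension by \citet{imori}
also starts from White's theorem, and has remainder $o(n^{-1})$. The present proof keeps the
decomposition and the expansion (\ref{eq:K}), but takes none of the four as an input. The first three
are not needed, and the fourth becomes the integration of an inequality. A reader who accepts the
conventions of the original derivation needs only the computation that starts at (\ref{eq:score}),
together with (\ref{eq:exact}) and (\ref{eq:K}).

Rigorous treatments of related expectations use heavier tools. \citet{umezu} justify a bias correction
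by moment convergence, obtained from the polynomial-type large deviation inequality of
\citet{yoshida}. \citet{frostig} bound the expected excess risk of an empirical minimizer through a
high-probability event, with an error of order $n^{-3/2}\sqrt{\log n}$ for convex losses with bounded
derivatives.

The devices used here all have precedents. The finite cover in Lemma~\ref{lem:path} is that of
\citet{wald}, and the telescoping sum in Lemma~\ref{lem:mean} is in the manner of \citet{lindeberg}.
Control of the MLE by the sample mean of finitely many derivatives, outside an exceptional event,
appears in \citet{bg} and \citet{pinelis}. Deterministic bounds for smooth M-estimators are developed
by \citet{kuchibhotla}. \citet{spokoiny} bounds $R_y$ by the cube of the score on a high-probability
event, when the random part of the log-likelihood is linear in $\theta$. What we add is to put Wald's
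functions into the same sample mean as the derivatives, and to measure it by $\rho$. The inequality
then holds for all samples and can be integrated directly.

\section{Examples} \label{sec:examples}

These examples play no part in the proof. In each, $\Theta=[-1,1]$ and $\opt=0$, and all the
hypotheses printed in \citet{sm} hold. In the first two $x\equiv y$, so (\ref{eq:asm}) is trivial. We
use the identities (\ref{eq:bias1}) and (\ref{eq:bias2}), which hold in both: the errors in
(\ref{eq:main1}) and (\ref{eq:main2}) are $-ER_y$ and $ER_y-ER_x$.

\subsection{Example 1: the exponent $5/2$}

Let $p_y(\theta)=N(\theta,1)$, and let $q_y$ be symmetric with $P(|y|>s)=(1+s)^{-\gamma}$, where
$2<\gamma<5/2$. Condition (B2) holds. The bounds of (B1) hold with $m=1+|y|$, which has all moments of
order below $\gamma$. Here $u=\hat Ey$ and $\mle$ is the point of $\Theta$ nearest to $u$, so
\[
 R_y=\tfrac12(|u|-1)_+^2,\qquad R_x=-\tfrac12(u^2-1)_+\le0 .
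\]
On the event $\max_t|y_t|\ge2n$, reverse the sign of the first observation of modulus at least $2n$.
This preserves the law and moves $u$ by at least $4$, so one of the two samples has $|u|\ge2$. Hence
\[
 ER_y-ER_x\ge ER_y\ge\tfrac12P(|u|\ge2)\ge\tfrac14P\bigl(\max_t|y_t|\ge2n\bigr)
 \sim2^{-\gamma-2}\,n^{1-\gamma}.
\]
Both (\ref{eq:main1}) and (\ref{eq:main2}) fail. Thus no exponent below $5/2$ suffices in (B1).

\subsection{Example 2: smoothness of the Hessian}

Let $p_y(\theta)$ be bivariate normal with mean $(\theta,|\theta|^{5/2})$ and identity covariance, and
let $q_y$ be uniform on $[-1,1]\times[0,\frac12]$. Then $Ef(y;\theta)\ge\theta^2/4$, $H_y=1$ and
$G_y=1/3$. Only the last inequality of (B1) fails. The sample means of the two coordinates are
$u\in\Theta$ and an independent variable $v$ with $Ev=1/4$. Since $\hat F(\mle)\le\hat F(u)$, Jensen's
inequality gives
\[
 ER_y\le E\bigl(-v|u|^{5/2}+\tfrac12|u|^5\bigr)\le-\tfrac14(3n)^{-5/4}+\tfrac12Eu^4 .
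\]
As $Eu^4=O(n^{-2})$, (\ref{eq:main1}) fails.

\subsection{Example 3: the complete-data loss}

Under $p_x(\theta)$, let $y\sim N(\theta,1)$ and let $z$ be an independent Bernoulli variable with
success probability $(1+\theta)/2$. Take $q_x=p_x(0)$. Then (B1) holds and $H_x=2$, but
$K(\theta)=\frac12\theta^2-\frac12\log(1-\theta^2)$. Since $P(\mle=1)>0$, we have $\risk=\infty$ for
every $n$, while $E\{\riskhat\}$ is finite. Thus (B2) cannot be deleted, or assumed only near $0$.

\section{Concluding remarks} \label{sec:conclusion}

The two penalty terms of Shimodaira and Maeda are exact expectations of quadratic forms in the score,
and the whole bias is bounded by a constant times $E\rho(\varepsilon)$. The missing data enter only
through (\ref{eq:K}). The same proof therefore applies to any other excess loss with an expansion of
that form. When $x\equiv y$, it justifies Takeuchi's criterion with remainder $O(n^{-3/2})$.

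If (\ref{eq:asm}) fails, $K$ acquires a constant term and in general a linear one. The constant
depends on $q_{z|y}$, about which the observations carry no information, so this limitation of the
criterion is unaffected by the method of proof.

\appendix

\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:mean}}

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\min(1,|s|)$. Since
$\phi''(\tau s)\ge\tau\phi''(s)$ for $0\le\tau\le1$, we have
$\phi(s)=s^2\int_0^1(1-\tau)\phi''(\tau s)\,d\tau\ge\rho(s)/6$. Between $s$ and $s+v$ we have
$\phi''\le|s|+|v|^{1/2}$, so
\[
 \phi(s+v)-\phi(s)\le\phi'(s)v+\tfrac12\bigl(|s|v^2+|v|^{5/2}\bigr).
\]
Take $s=(w_1+\cdots+w_{t-1})/n$ and $v=w_t/n$. They are independent, $Ev=0$, and
$E|s|\le\sigma n^{-1/2}$. The right-hand side thus has expectation at most
$\frac12(\sigma^3+E|w_1|^{5/2})n^{-5/2}$. Sum over $t=1,\ldots,n$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}

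Put $c=|H_y^{-1}|(d+Em+1)$. Fix $0<r\le\min\{1,1/(4c)\}$ such that the ball $U=\{|\theta|<r\}$ lies in
$\Theta$ and in the neighborhoods of (A) and (B1).

For $\theta\in\Theta\setminus U$, let $g(y)$ be the infimum of $f(y;\cdot)$ over an open ball of
$\Theta$ centered at $\theta$. By continuity, $g$ is measurable and tends to $f(y;\theta)$ as the ball
shrinks. Since $|g|\le m$, we have $Eg>0$ for a small enough ball. Finitely many such balls cover the
compact set $\Theta\setminus U$; call their functions $g_1,\ldots,g_J$. Let $w^1,\ldots,w^k$ be
\[
 g_1,\ldots,g_J,\quad m,\quad\text{and the entries of }\nabla f(y;0)\text{ and }\nabla^2f(y;0),
\]
each minus its expectation. Set $\delta=\min(r,Eg_1,\ldots,Eg_J)$. For every sample,
$|u|\le c\varepsilon$ and $\hat Em\le Em+\varepsilon$. All implied constants below are nonrandom and
independent of $n$.

\emph{Case $\varepsilon\ge\delta$.} Both $\Theta$ and $K$ are bounded, and $|\hat F|\le\hat Em$. Hence
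$|\mle|=O(\varepsilon)$ and $|R_y|+|R_x|=O(1+\varepsilon^2)=O(\rho(\varepsilon))$.

\emph{Case $\varepsilon<\delta$.} Every $\hat Eg_j$ is positive, so $\hat F>0=\hat F(0)$ outside $U$.
Hence $\mle\in U$ and $\nabla\hat F(\mle)=0$. On $U$, (B1) gives
$|\nabla^2\hat F(\theta)-H_y|\le d\varepsilon+(Em+1)|\theta|$, and therefore
\begin{equation} \label{eq:score}
 \nabla\hat F(\theta)=H_y\{\theta-u+e(\theta)\},\qquad
 |e(\theta)|\le c(\varepsilon+|\theta|)|\theta|\le\tfrac12|\theta|.
\end{equation}
At $\mle$ this reads $\mle=u-e(\mle)$, so $|\mle|\le2|u|=O(\varepsilon)$. Consequently
$e=O(\varepsilon^2)$ on the segment from $0$ to $\mle$, and $\mle=u+O(\varepsilon^2)$. Integrating
(\ref{eq:score}) along that segment, and using (\ref{eq:K}), we get
\begin{align*}
 \hat F(\mle)&=\tfrac12\mle^TH_y\mle-\mle^TH_yu+O(\varepsilon^3)
   =-\tfrac12u^TH_yu+O(\varepsilon^3),\\
 K(\mle)&=\tfrac12\mle^TH_x\mle+O(\varepsilon^3)=\tfrac12u^TH_xu+O(\varepsilon^3).
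\end{align*}
Finally, $\varepsilon^3=\rho(\varepsilon)$ because $\varepsilon<1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We have $E\{L_y(\hat q_y;p_y(0))\}=L_y(q_y;p_y(0))$. So (\ref{eq:exact}), (\ref{eq:risk}) and
(\ref{eq:riskhat}) give the identities
\begin{align}
 E\{L_y(\hat q_y;p_y(\mle))\}+\frac1{2n}\trace(G_yH_y^{-1})-L_y(q_y;p_y(0))&=ER_y,
 \label{eq:bias1}\\
 E\{\riskhat\}-\risk&=ER_y-ER_x. \label{eq:bias2}
\end{align}
By Lemmas~\ref{lem:path} and~\ref{lem:mean},
$E|R_y|+E|R_x|\le C\sum_{j=1}^kE\rho(\hat Ew^j)=O(n^{-3/2})$. \qed

\end{document}
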